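\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\lat}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{Dependent Reachable Sets for Constant Bearing Pursuit with Ellipsoidal Velocity Sets at All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positions to which one agent can lead another, when the latter follows by the constant bearing strategy, form the \emph{dependent reachable set} (DRS). Makkapati, Vechalapu, Comandur and Hutchinson determined this set for constant-speed agents in the plane during an initial time interval, and conjectured its later shape. This paper gives the DRS in closed form at every time, in every dimension $n\ge2$, for any two ellipsoidal velocity sets that always allow the bearing to be held. The joint positions of the two agents are also characterized, and one control switch suffices to reach each of them. The conjecture follows, and two related hypotheses on extremal trajectories are confirmed. Among smooth, positively curved velocity sets that are dilates of one another about an interior origin, the conjectured shape is shown to characterize centered ellipsoids. The formula for spherical velocity sets is extended to one member of a team of followers, provided that the lines of sight lie in a hyperplane and make no obtuse angle with that member's line of sight. Without the hyperplane condition, membership in the DRS is NP-hard when the dimension and team size are part of the input.
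\end{abstract}

\section{Introduction}

Reachable sets describe what a controlled system can do within a given time. When a \emph{dependent agent} is committed to following an \emph{independent agent} by a known feedback law, the relevant question is where the independent agent can lead it before being captured. Makkapati et al.~\cite{source} named this set the dependent reachable set (DRS) and studied it for constant bearing pursuit.

Their agents move in the plane with speeds $v_D>v_I$ and start a distance $a$ apart. Their main result \cite[Theorem~4.4]{source} identifies the DRS as a circular segment up to the time $t_2=a/\sqrt{v_D^2-v_I^2}$. The pursuit can last until $t_c=a/(v_D-v_I)$, and between these two times the requirement of avoiding capture changes the set. For that interval they give an outer bound and a conjecture based on simulations \cite[Corollary~4.6, Hypothesis~4.7]{source}. Two further hypotheses concern the extreme positions of the dependent agent when the endpoint of the independent agent is prescribed \cite[Hypotheses~5.1, 5.2]{source}. We know of no later work that settles these questions.

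The strategy itself is classical. It is called parallel navigation in guidance \cite{shneydor} and the $\Pi$-strategy in differential games, where it is known to confine capture to the Apollonius ball \cite{petrosjan,azamov}. For teams using it, maximal capture times and task allocation have been studied \cite{pashko,allocation}. The DRS asks for different information, namely the position of a pursuer at a prescribed time along all surviving trajectories.

Our approach is to compute the joint reachable set of the two agents and then project it. Two known ideas are used. The first is that time averages of velocities fill a convex hull \cite{aumann}. The second is that a set described by two quadrics can be convexified by a degenerate combination of them, as developed by Y{\i}ld{\i}ran \cite{yildiran} and by Burer and K{\i}l{\i}n\c{c}-Karzan \cite{burer}; see also \cite{wang}. Lemma~\ref{lem:chord} is an instance of that technique, proved here in the form we need. We obtain the following results.
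\begin{enumerate}
\item For ellipsoidal velocity sets in $\R^n$, $n\ge2$, that always allow the bearing to be held, the joint reachable set and the DRS are found at all times (Theorems~\ref{thm:joint} and~\ref{thm:main}). The case of two discs contains both Theorem~4.4 and Hypothesis~4.7 of \cite{source}.
\item For velocity sets $B$ and $\mu B$, where $0<\mu<1$, $0\in\operatorname{int}B$ and $\partial B$ is $C^3$ with positive curvature, the DRS is always cut from $tB$ by a half-space if and only if $B$ is a centered ellipsoid (Theorem~\ref{thm:flat}).
\item For spherical velocity sets, the DRS of one member of a team is found under two conditions on the lines of sight (Theorem~\ref{thm:team}). Dropping the first condition makes membership NP-hard in unbounded dimension (Theorem~\ref{thm:hard}).
\item The optimization problem of \cite[Section~5]{source} is solved, with all its extremizers (Theorem~\ref{thm:opt}).
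\end{enumerate}

Section~\ref{sec:prob} sets up the model, and Section~\ref{sec:reach} computes the joint reachable set. Section~\ref{sec:drs} treats the DRS, Section~\ref{sec:opt} treats the optimization problem, and Section~\ref{sec:conc} lists what remains open.

\section{Problem Statement}\label{sec:prob}

Let $n\ge2$, and write points as $\bx=(x,\by)\in\R\times\R^{n-1}$. We call $x$ the forward coordinate and $\by$ the lateral coordinate. Norms are Euclidean, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The agents obey
\[
\dot\bx_i=\bu_i\in\U_i\quad(i\in\{I,D\}),\qquad \bx_D(0)=\mathbf0,\qquad \bx_I(0)=(a,\mathbf0),
\]
where $a>0$ and the velocity sets $\U_i$ are convex bodies. The control $\bu_I$ is piecewise continuous, and it is called \emph{full-speed} if its values lie in $\partial\U_I$. The \emph{isotropic case} is the one in which $\U_i$ is the ball of radius $v_i>0$ about the origin.

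The model of \cite{source} is the planar isotropic case with full-speed controls. In Sections~\ref{sec:reach} and~\ref{sec:drs}, the necessary conditions are proved for all controls and the constructions use full-speed controls. The results therefore hold for either class.

The line of sight (LOS) keeps its direction when the two lateral velocities agree. This can be arranged for every $\bu_I$ exactly when the following condition holds.

\begin{assumption}\label{as}
The projection of $\U_I$ onto the lateral coordinates is contained in that of $\U_D$.
\end{assumption}

This is assumed throughout. In the isotropic case it says $v_D\ge v_I$, and we then write $w=\sqrt{v_D^2-v_I^2}$. The constant bearing strategy answers $\bu_I=(q,\lat)$ with
\begin{equation}\label{eq:law}
\bu_D=(\bar p(\lat),\lat),\qquad \bar p(\lat)=\max\{p:(p,\lat)\in\U_D\}.
\end{equation}
In the isotropic case $\bar p(\lat)=\sqrt{v_D^2-\|\lat\|^2}$, which is the law used in \cite{source}.

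Capture occurs when the range $r=x_I-x_D$ first vanishes. A trajectory is \emph{active at time $t$} if $r>0$ on $[0,t)$. Capture exactly at time $t$ is thus allowed, in agreement with the closed sets stated in \cite{source}.

\begin{problem}
For every $t>0$, find the set $\D(t)$ of positions $\bx_D(t)$ over all trajectories that are active at time $t$.
\end{problem}

A capture radius $\rho<a$ is handled by replacing $a$ with $a-\rho$ in the formulas for $\D(t)$, since \eqref{eq:law} does not depend on the range.

\section{Reachable Sets}\label{sec:reach}

The first lemma reduces the avoidance of capture to a condition at the final time.

\begin{lemma}\label{lem:order}
If a piecewise constant control on $[0,t]$ gives $r(t)\ge0$ under \eqref{eq:law}, then its pieces can be reordered to give an active trajectory with the same final positions.
\end{lemma}

\begin{proof}
The final positions do not depend on the order. Arrange the pieces so that $\dot r$ is nonincreasing. Then $r$ is concave, with $r(0)>0$ and $r(t)\ge0$, so $r>0$ on $[0,t)$.
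\end{proof}

Now let $\U_I$ and $\U_D$ be solid ellipsoids. They may have different shapes and centers, which allows for drift and for direction-dependent speed limits. Completing the square in the forward coordinate gives
\begin{equation}\label{eq:ell}
\U_i=\{(p,\lat):(p-\ell_i(\lat))^2\le g_i(\lat)\}.
\end{equation}
Here $\ell_i$ is affine, and $g_i$ is a strictly concave quadratic polynomial that is positive somewhere. Thus $\bar p=\ell_D+\sqrt{g_D}$, and Assumption~\ref{as} says that $g_I\ge0$ implies $g_D\ge0$.

The S-lemma \cite[Theorem~2.2]{polik} states that if two quadratic polynomials satisfy this implication and $g_I$ is positive somewhere, then $g_D-\sigma g_I\ge0$ everywhere for some $\sigma\ge0$. The set of such $\sigma$ is closed. It excludes $0$, because $g_D$ takes negative values. We may therefore define
\begin{equation}\label{eq:s}
s=\min\{\sigma\ge0:\ g_D-\sigma g_I\ge0\text{ on }\R^{n-1}\}>0,\qquad G=g_D-sg_I,
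\end{equation}
and
\[
f(q,\lat)=\sqrt{G(\lat)+s\,(q-\ell_I(\lat))^2}.
\]
The identity
\begin{equation}\label{eq:id}
f(q,\lat)^2-g_D(\lat)=s\big[(q-\ell_I(\lat))^2-g_I(\lat)\big]
\end{equation}
shows that $f^2\le g_D$ exactly on $\U_I$, with equality exactly on $\partial\U_I$.

\begin{lemma}\label{lem:chord}
The function $f$ is convex. Every interior point of $\U_I$ lies on a chord of $\U_I$ along which $f$ is affine.
\end{lemma}

\begin{proof}
Let $\hat G(\tau,\lat)$ and $\hat g_I(\tau,\lat)$ be the quadratic forms that equal $G$ and $g_I$ at $\tau=1$. Since $G\ge0$, we can write $\hat G=\|M(\tau,\lat)\|^2$ with $M$ linear. Hence $f$ is the norm of the affine map
\[
A(q,\lat)=\big(M(1,\lat),\ \sqrt s\,(q-\ell_I(\lat))\big),
\]
and so it is convex.

For $0<\varepsilon<s$, the minimality of $s$ gives a unit vector $\mathbf k_\varepsilon$ at which $\hat G+\varepsilon\hat g_I<0$. Thus $\hat g_I(\mathbf k_\varepsilon)<0$ and $0\le\hat G(\mathbf k_\varepsilon)<\varepsilon|\hat g_I(\mathbf k_\varepsilon)|$. A limit point as $\varepsilon\to0$ is a unit vector $(\tau_0,\lat_0)$ with
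\[
M(\tau_0,\lat_0)=0,\qquad \hat g_I(\tau_0,\lat_0)\le0.
\]
If $\tau_0=0$, then $A$ is constant along the nonzero direction $(\ell_I(\lat_0)-\ell_I(\mathbf0),\lat_0)$, and we take the chord in that direction.

Otherwise put $\lat_*=\lat_0/\tau_0$ and $\bu_*=(\ell_I(\lat_*),\lat_*)$. Then $A(\bu_*)=0$, so $f$ is affine on every ray from $\bu_*$. Also $g_I(\lat_*)\le0$, so $\bu_*$ is not an interior point of $\U_I$. The line through $\bu_*$ and the given interior point therefore meets $\U_I$ in a chord that lies on a single ray from $\bu_*$.
\end{proof}

\begin{theorem}\label{thm:joint}
Let the ellipsoids \eqref{eq:ell} satisfy Assumption~\ref{as}, and let $t>0$. There is an active trajectory with $\bx_I(t)=(a+tq,t\lat)$ and $\bx_D(t)=(tp,t\lat)$ if and only if
\begin{equation}\label{eq:joint}
g_D(\lat)\ge0,\qquad f(q,\lat)\le p-\ell_D(\lat)\le\sqrt{g_D(\lat)},
\end{equation}
and $p-q\le a/t$. Every such pair of positions is reached by a piecewise constant full-speed control with at most one switch.
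\end{theorem}

\begin{proof}
The set of triples $(q,p,\lat)$ satisfying \eqref{eq:joint} is closed and convex, since $f$ is convex and $\sqrt{g_D}$ is concave on its domain. By \eqref{eq:id}, it contains $(q,\bar p(\lat),\lat)$ for every $(q,\lat)\in\U_I$. It therefore contains the time average of these triples along any trajectory. An active trajectory also has $r(t)=a-t(p-q)\ge0$. This proves necessity.

Conversely, suppose that the conditions hold. By \eqref{eq:id}, the point $\bxi=(q,\lat)$ belongs to $\U_I$. If it lies on the boundary, then \eqref{eq:joint} forces $p=\bar p(\lat)$, and the constant control $\bxi$ works.

Let $\bxi$ be an interior point. For a unit vector $\bd$, let $\bu^\pm=(q^\pm,\lat^\pm)$ be the points where the rays from $\bxi$ in the directions $\pm\bd$ meet $\partial\U_I$. Write $\bxi=\theta\bu^++(1-\theta)\bu^-$. The quantities $\bu^\pm$ and $\theta$ depend continuously on $\bd$.

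Apply $\bu^+$ for time $\theta t$ and $\bu^-$ for time $(1-\theta)t$. The independent agent reaches the required point. The mean forward velocity of the dependent agent is $\ell_D(\lat)+m(\bd)$, where
\[
m(\bd)=\theta\sqrt{g_D(\lat^+)}+(1-\theta)\sqrt{g_D(\lat^-)}=\theta f(\bu^+)+(1-\theta)f(\bu^-).
\]
If $\bd$ is the forward direction, then $\lat^\pm=\lat$ and $m(\bd)=\sqrt{g_D(\lat)}$. If $\bd$ is the direction of the chord in Lemma~\ref{lem:chord}, then $m(\bd)=f(\bxi)$. The unit sphere is connected because $n\ge2$, so some $\bd$ gives $m(\bd)=p-\ell_D(\lat)$. By Lemma~\ref{lem:order}, one of the two orders of $\bu^+$ and $\bu^-$ gives an active trajectory.
\end{proof}

In the isotropic case, $\ell_I=\ell_D=0$ and $g_D-\sigma g_I=v_D^2-\sigma v_I^2+(\sigma-1)\|\lat\|^2$. Hence $s=1$ and $G=w^2$. If the independent agent has displacement $(\delta,\by)$, the attainable forward coordinates $x$ of the dependent agent are then exactly those with
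\begin{equation}\label{eq:iso}
\sqrt{w^2t^2+\delta^2}\le x\le\sqrt{v_D^2t^2-\|\by\|^2},\qquad x\le a+\delta.
\end{equation}

\section{Dependent Reachable Sets}\label{sec:drs}

\subsection{Theoretical Results}

Projecting the joint reachable set gives the main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$, let the ellipsoids \eqref{eq:ell} satisfy Assumption~\ref{as}, and define $s$ and $G$ by \eqref{eq:s}. For every $t>0$,
\[
\D(t)=\Big\{t(p,\lat):\ (p,\lat)\in\U_D,\quad p-\ell_D(\lat)\ge\sqrt{G(\lat)+s\big(p-\ell_I(\lat)-a/t\big)_+^2}\Big\}.
\]
This set is compact and convex, and each of its points is reached with at most one switch.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:joint}, $t(p,\lat)\in\D(t)$ if and only if \eqref{eq:joint} holds for some $q\ge p-a/t$. The minimum of $(q-\ell_I(\lat))^2$ over these $q$ is attained and equals $(p-\ell_I(\lat)-a/t)_+^2$. This gives the formula. The set is a linear image of the compact convex set in Theorem~\ref{thm:joint}, which also supplies the control.
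\end{proof}

\begin{corollary}\label{cor:iso}
In the isotropic case with $v_D\ge v_I$, for every $n\ge2$ and $t>0$,
\[
\D(t)=\{\bx:\|\bx\|\le v_Dt,\ x\ge h(t)\},\qquad
h(t)=\begin{cases}wt,& wt\le a,\\[2pt] \dfrac{a^2+w^2t^2}{2a},& wt>a.\end{cases}
\]
\end{corollary}

\begin{proof}
The second condition in Theorem~\ref{thm:main} becomes $x\ge\sqrt{w^2t^2+(x-a)_+^2}$. For $x\le a$ it says $x\ge wt$, and for $x\ge a$ it says $2ax\ge a^2+w^2t^2$. If $wt\le a$, the latter holds for all $x\ge a$. If $wt>a$, the former holds for no $x\le a$, and $h(t)>a$.
\end{proof}

For $n=2$, the first branch is Theorem~4.4 of \cite{source} and the second proves its Hypothesis~4.7. Equal speeds give a half-ball at all times.

Other ellipsoids can give a curved rear boundary. For example, let $n=3$, let $\U_D$ be the ball of radius $v_D\ge v_I$, and limit the climb rate of the independent agent by $q^2+\eta_1^2+k^2\eta_2^2\le v_I^2$ with $k>1$. Then $s=1$ and
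\[
\D(t)=\Big\{\bx:\|\bx\|\le v_Dt,\ x\ge\sqrt{w^2t^2+(k^2-1)y_2^2+(x-a)_+^2}\Big\}.
\]

The joint description also determines when each point of the Apollonius ball can be a capture point.

\begin{corollary}
In the isotropic case with $v_D>v_I$, capture can occur at the point $\bx$ at time $t>0$ if and only if
\[
\frac{\|\bx\|^2}{v_D^2}\le t^2\le\frac{2ax-a^2}{w^2}.
\]
In particular, for $t\ge t_2$ the set $\D(t)$ equals the set of possible capture points at time $t$.
\end{corollary}

\begin{proof}
Put $\delta=x-a$ in \eqref{eq:iso} and compare with Corollary~\ref{cor:iso}.
\end{proof}

This interval of times is nonempty exactly when $v_D\|\bx-\bx_I(0)\|\le v_I\|\bx\|$, which recovers the classical Apollonius ball.

One empirical observation in \cite[Section~4.3]{source} needs correction: the area of the planar DRS is not largest at $t_2$. For $0<t<t_c$, put $\vartheta=\arccos(h(t)/(v_Dt))>0$. The area is $v_D^2t^2(\vartheta-\sin\vartheta\cos\vartheta)$, and its derivative is $2v_Dt\,(v_D\vartheta-h'(t)\sin\vartheta)$. This is positive whenever $h'(t)\le v_D$. The area therefore keeps increasing at least until the time $av_D/w^2$, which lies strictly between $t_2$ and $t_c$.

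\subsection{The Case of a Flat Boundary}

In Corollary~\ref{cor:iso}, the DRS is cut from the ordinary reachable set $t\U_D$ by a half-space. We show next that this property singles out Euclidean geometry. Here the velocity sets are fixed and the initial LOS may point in any direction. For a LOS along $\be$, the law \eqref{eq:law} reads $\bu_D=\bu_I+\lambda\be$, with $\lambda$ as large as possible.

Goodey \cite{goodey} gave a related characterization of ellipsoids, for $n\ge3$, by flat intersections of boundaries. The argument below uses switching controls and also covers the plane.

\begin{theorem}\label{thm:flat}
Let $B\subset\R^n$, $n\ge2$, be a convex body with $0\in\operatorname{int}B$, whose boundary is $C^3$ with positive definite second fundamental form. Fix $0<\mu<1$, and let $\U_D=B$ and $\U_I=\mu B$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\bx_I(0)\ne\mathbf0$ and every $t>0$, the set $\D(t)$ is the intersection of $tB$ with a closed half-space.
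\item[(b)] $B$ is an ellipsoid centered at the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
The strategy commutes with invertible linear maps, so (b) implies (a) by Corollary~\ref{cor:iso}. Assume (a).

\emph{Step 1: a curve of controls.} Fix $\be\in\partial B$ and a nonzero vector $\bd$ tangent to $\partial B$ at $\be$. Take $\bx_I(0)=\be$. For $\zeta$ near $0$, define
\[
P(\zeta)=\max\{p:p\be+\zeta\bd\in B\},\qquad \bV(\zeta)=P(\zeta)\be+\zeta\bd,\qquad c(\zeta)=P(\zeta)-\mu P(\zeta/\mu).
\]
Then $P$ is $C^3$, with $P(0)=1$, $P'(0)=0$ and $P''(0)<0$. The foremost point of $\mu B$ on the line $\zeta\bd+\R\be$ is $\bV(\zeta)-c(\zeta)\be$. This control produces the response $\bV(\zeta)$, with $\lambda=c(\zeta)$.

We have $c(0)=1-\mu$, $c'(0)=0$ and $c''(0)=(1-1/\mu)P''(0)>0$. Choose a small open interval $J\ni0$ on which $P''<0<c''$. For $\kappa$ slightly larger than $1-\mu$, the equation $c=\kappa$ has two roots $\zeta_1<0<\zeta_2$ in $J$. Both tend to $0$ as $\kappa\downarrow1-\mu$.

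Put $t=1/\kappa$, so that the mean of $\lambda$ is at most $\kappa$ on every active trajectory. By (a), $\D(t)=t(B\cap\{L\ge0\})$ for an affine function $L$. Let $\psi(\zeta)=L(\bV(\zeta))$.

Since $B$ is strictly convex, reaching $t\bV(\zeta)$ requires $\bu_D=\bV(\zeta)$ almost everywhere. This forces $\lambda\ge c(\zeta)$, and the control above attains equality. Hence, on $J$, we have $\psi\ge0$ exactly where $c\le\kappa$. In particular, $\psi(\zeta_1)=\psi(\zeta_2)=0$, and $\psi<0$ on $J\setminus[\zeta_1,\zeta_2]$.

\emph{Step 2: separation.} Consider any finite mixture of these controls. If the mean of $c-\kappa$ is nonpositive, then the dependent agent ends in $\D(t)$ by Lemma~\ref{lem:order}, so the mean of $\psi$ is nonnegative. The convex hull of the planar curve $\{(c(\zeta)-\kappa,\psi(\zeta)):\zeta\in J\}$ thus misses the open negative quadrant.

Separation gives $m_1,m_2\ge0$, not both zero, such that
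\[
\phi=m_1(c-\kappa)+m_2\psi\ge0\quad\text{on }J.
\]
Since $\psi$ takes negative values, $m_1>0$. Both $\phi$ and $\phi'$ vanish at $\zeta_1$ and $\zeta_2$. By Rolle's theorem, $\phi''$ has two distinct zeros between these points.

As $\psi''$ is a constant multiple of $P''$, the $C^1$ function $c''/P''$ takes the same value at those two zeros. Its derivative therefore vanishes somewhere in $(\zeta_1,\zeta_2)$. Letting $\kappa\downarrow1-\mu$ yields
\[
0=\Big(\frac{c''}{P''}\Big)'(0)=-\frac1\mu\Big(\frac1\mu-1\Big)\frac{P'''(0)}{P''(0)}.
\]
Hence $P'''(0)=0$.

\emph{Step 3: the gauge is Euclidean.} Let $\Phi$ be half the square of the gauge of $B$. It is $C^3$ away from the origin and positively homogeneous of degree two. Euler's identity gives
\[
D^2\Phi(\be)[\be,\bd]=D\Phi(\be)[\bd]=0,\qquad D^3\Phi(\be)[\be,\cdot,\cdot]=0.
\]
Differentiate $\Phi(\bV(\zeta))=1/2$ three times at $0$, using $\bV'(0)=\bd$, $\bV''(0)=P''(0)\be$ and $\bV'''(0)=0$. The result is $D^3\Phi(\be)[\bd,\bd,\bd]=0$.

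Every vector is a tangent vector plus a multiple of $\be$, so the symmetric form $D^3\Phi(\be)$ vanishes. As $\be$ was arbitrary, $D^3\Phi=0$ on the connected set $\R^n\setminus\{\mathbf0\}$. (This is the familiar condition of a vanishing Cartan tensor \cite{bcs}.) The Hessian is therefore constant, and $\Phi(\bu)=\frac12D^2\Phi[\bu,\bu]$ is a positive definite quadratic form. This proves (b).
\end{proof}

\subsection{The Case of Several Dependent Agents}

Return to the isotropic case, and let $N$ dependent agents follow the same independent agent by constant bearing. Agent $j$ has speed $v_j\ge v_I$ and initial range $a_j>0$. Its unit LOS vector $\be_j$ points toward the independent agent, and $w_j=\sqrt{v_j^2-v_I^2}$. Agent~1 starts at the origin, with $\be_1=(1,\mathbf0)$.

A trajectory is now active if all ranges are positive on $[0,t)$. Let $\D_1(t)$ be the resulting DRS of agent~1. With $z_j=\langle\bu_I,\be_j\rangle$, the closing speed of agent $j$ is
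\begin{equation}\label{eq:close}
\sqrt{v_j^2-\|\bu_I\|^2+z_j^2}-z_j\ \ge\ \sqrt{w_j^2+z_j^2}-z_j,
\end{equation}
with equality at full speed.

\begin{theorem}\label{thm:team}
Suppose that (i) the vectors $\be_1,\dots,\be_N$ do not span $\R^n$, and (ii) $\langle\be_j,\be_1\rangle\ge0$ for all $j$. For every $t>0$, the set $\D_1(t)$ consists of the points $\bx=(x,\by)$ with $\|\bx\|\le v_1t$, $x\ge w_1t$ and
\begin{equation}\label{eq:team}
\Big\langle\Big(\sqrt{x^2-w_1^2t^2},\,\by\Big),\be_j\Big\rangle\ge\frac{w_j^2t^2-a_j^2}{2a_j},\qquad j=1,\dots,N.
\end{equation}
Each such point is reached with at most one switch.
\end{theorem}

\begin{proof}
Let $\beta_j$ be the right side of \eqref{eq:team}. For real $z$,
\begin{equation}\label{eq:equiv}
\sqrt{w_j^2t^2+z^2}\le a_j+z\quad\Longleftrightarrow\quad z\ge\beta_j.
\end{equation}
This follows by squaring, since $z\ge\beta_j$ implies $a_j+z>0$.

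Take an active trajectory on which agent~1 reaches $(x,\by)$, and let $\Delta=(\delta,\by)$ be the displacement of the independent agent. Applying \eqref{eq:iso} to agent $j$ in its own coordinates, and then \eqref{eq:equiv}, gives $\langle\Delta,\be_j\rangle\ge\beta_j$. For agent~1, \eqref{eq:iso} also gives $\|\bx\|\le v_1t$, $x\ge w_1t$ and $\delta\le\sqrt{x^2-w_1^2t^2}$. By (ii), increasing $\delta$ to this bound decreases none of the inner products. This proves \eqref{eq:team}.

Conversely, let $\bx$ satisfy the conditions, and put $\bxi=t^{-1}(\sqrt{x^2-w_1^2t^2},\by)$. Then $\|\bxi\|^2\le v_1^2-w_1^2=v_I^2$. By (i), some line through $\bxi$ is perpendicular to every $\be_j$. Use its one or two intersection points with $\partial\U_I$ as controls, for durations that make the mean velocity $\bxi$.

Each $z_j$ then has the constant value $\langle\bxi,\be_j\rangle$, so agent~1 reaches $\bx$ and every range is affine in time. By \eqref{eq:close}, \eqref{eq:team} and \eqref{eq:equiv}, all ranges are nonnegative at time $t$. The trajectory is therefore active.
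\end{proof}

In three dimensions, condition (i) holds for any two followers, and for any number of agents that all start at one altitude. The next result shows that, unless $\mathrm P=\mathrm{NP}$, no description checkable in polynomial time covers all teams that satisfy only (ii).

\begin{theorem}\label{thm:hard}
Given $n$, $N$, rational initial positions and speeds, and a rational point $\bx$, it is NP-hard to decide whether $\bx\in\D_1(1)$. This remains true when (ii) holds and all $v_j>v_I$.
\end{theorem}

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition} \cite{karp}. Given nonnegative integers $b_1,\dots,b_m$ with sum $W\ge1$, it asks whether $\sum b_i\sigma_i=0$ for some $\sigma\in\{\pm1\}^m$. Append zeros so that $m+1=k^2$ for a positive integer $k$.

Take $n=m+2$ and write $\bu_I=(q,u_0,u_1,\dots,u_m)$. Set
\[
v_I=a_1=k,\qquad v_1=\tfrac54k,\qquad \bx=(\tfrac34k,1,0,\dots,0),\qquad \varepsilon=\frac1{2+4mk^2W},
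\]
so that $w_1=3k/4$. Consider the $2m+1$ linear forms $u_0\pm u_i$ ($1\le i\le m$) and $\sum_{i\ge1}b_iu_i$. For each coefficient vector $\bc$, place a further agent at $\bx_I(0)-\varepsilon\bc/\|\bc\|^2$, with speed $k+\varepsilon^2/(3k\|\bc\|^2)$. This agent has $\be_j=\bc/\|\bc\|\perp\be_1$ and $w_j<a_j=\varepsilon/\|\bc\|$. All input data are rational and have polynomial size.

If a partition $\sigma$ exists, use the controls $(0,1,\sigma)$ and $(0,1,-\sigma)$ for time $1/2$ each. All $z_j$ are nonnegative, so each closing speed is at most $w_j<a_j$. The trajectory is active, and agent~1 reaches $\bx$.

Suppose now that no partition exists but an active trajectory reaches $\bx$. Integrals below are over $[0,1]$. The forward speed of agent~1 is at least $w_1$ and has mean $w_1$, which forces $\sum_{i=0}^mu_i^2=k^2$ almost everywhere. Also $\int u_0=1$ and $\int u_i=0$ for $i\ge1$. By \eqref{eq:close}, each closing speed is at least $2(z_j)_-$. Hence each of the forms satisfies
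\begin{equation}\label{eq:neg}
\int\langle\bu_I,\bc\rangle_-\le\varepsilon/2.
\end{equation}

Let $T=\max_{0\le i\le m}|u_i|\ge1$ and $S=\sum_{i=1}^m[(u_0+u_i)_-+(u_0-u_i)_-]$. For $i\ge1$ we have $|u_i|\le u_0+S$. In particular $u_0\ge-S$, and so $T\le u_0+2S$. By \eqref{eq:neg},
\[
\int(T-1)\le2m\varepsilon.
\]
Next, $k^2\le T\sum_{i=0}^m|u_i|$ gives
\[
\sum_{i=0}^m(T-|u_i|)\le k^2(T-1/T)\le2k^2(T-1).
\]
Thus $\big||u_i|-1\big|\le2k^2(T-1)$ for every $i$. Choosing $\sigma_i\in\{\pm1\}$ with $\sigma_iu_i=|u_i|$, we obtain, almost everywhere,
\[
1\le\Big|\sum_{i\ge1} b_i\sigma_i\Big|\le\Big|\sum_{i\ge1} b_iu_i\Big|+2k^2W(T-1).
\]
The function $\sum b_iu_i$ has mean zero, so by \eqref{eq:neg} its absolute value has integral at most $\varepsilon$. Integration gives $1\le\varepsilon(1+4mk^2W)<1$, a contradiction.
\end{proof}

\section{The Optimization Problem}\label{sec:opt}

Consider one dependent agent in the isotropic case, with $v_D>v_I$. Fix $t>0$ and a displacement $(\delta,\by)$ of the independent agent, of norm less than $v_It$. (At norm $v_It$ only the straight path is feasible.) The problem posed in \cite[Section~5]{source}, for $n=2$, is to find the extrema of
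\begin{equation}\label{eq:cost}
x_D(t)=\int_0^t\sqrt{v_D^2-\|\dot\by_I\|^2}\,d\tau
\end{equation}
over full-speed controls with this displacement, with capture disregarded. In the plane, the switching points of single-switch controls lie on the ellipse
\[
\mathcal E=\{\mathbf z:\|\mathbf z-\bx_I(0)\|+\|\mathbf z-\bx_I(t)\|=v_It\}.
\]

\begin{theorem}\label{thm:opt}
In this setting, for every $n\ge2$, the maximum of \eqref{eq:cost} is $\sqrt{v_D^2t^2-\|\by\|^2}$, attained exactly when $\dot\by_I$ is constant almost everywhere. The minimum is $\sqrt{w^2t^2+\delta^2}$, attained exactly when $\dot x_I$ is constant almost everywhere.

For $n=2$, every extremizer has $|\dot x_I|$ and $|\dot y_I|$ constant almost everywhere, and each extremum is attained by exactly two single-switch trajectories. The maximizers switch at the points of $\mathcal E$ with extreme forward coordinate. The minimizers switch at the points with extreme lateral coordinate.
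\end{theorem}

\begin{proof}
The integrand is strictly concave in $\dot\by_I$. At full speed it also equals $\sqrt{w^2+\dot x_I^2}$, which is strictly convex in $\dot x_I$. Jensen's inequality gives both bounds and their equality conditions. The upper bound is attained by using the endpoints of the chord of $\U_I$ through $(\delta,\by)/t$ parallel to the LOS. The lower bound is attained by using a perpendicular chord.

For $n=2$, fixing one velocity component fixes the absolute value of the other. An extremizer can therefore use only the two endpoints of the corresponding chord. Their total durations are positive and are determined by the displacement, which leaves two single-switch orders.

Let $\bu^1$ and $\bu^2$ be the velocities before and after the switch. The gradient of the function defining $\mathcal E$ at the switching point is $(\bu^1-\bu^2)/v_I$, and this is an outward normal to $\mathcal E$. It is parallel to the LOS for a maximizer and perpendicular to the LOS for a minimizer. Reversing the order reverses this normal, which identifies all four points.
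\end{proof}

This confirms Hypotheses~5.1 and~5.2 of \cite{source}, with the first understood as saying that the extrema are attained with one switch. Extremizers with more switches also exist, since the same two velocities can be interleaved.

\section{Conclusion}\label{sec:conc}

For ellipsoidal velocity sets that allow the bearing to be held, the DRS of a constant bearing pursuer has a closed form at all times and in every dimension $n\ge2$, and one switch reaches each of its points. The isotropic case proves the shape conjectured in \cite{source}. Within the class of smooth dilates considered here, that shape occurs for all initial positions and times only when the velocity sets are centered ellipsoids. For isotropic teams, a closed form persists under conditions (i) and (ii), while the general membership problem is NP-hard. We have not obtained closed forms for arbitrary teams in the plane, for time-varying speeds, or for agents with bounded turn rates.

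\end{document}
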